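\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\calE{\mathcal{E}}

\begin{document}

\title{Universal quantization at the entropy rate for spectral super-resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a single quantizer for spectral super-resolution which attains the optimal error exponent for every number of spikes at once. It spends $K$ levels on each of the two real components of a Fourier measurement and has no analog memory: each component is compared with thresholds determined by the earlier output symbols. The quantizer is not told the number of spikes $S$, their separation $\Delta$, the number of measurements $M$, or the noise level. Still, its first $2M$ symbols determine the measure with error at most $K^{-2M/(3S)+C_S\log_2(2M/\Delta)}$, and no encoder can improve the exponent $2/(3S)$. In terms of the oversampling ratio $\lambda\approx M\Delta/4$, the error is eventually below $K^{-8\lambda/3}$, whereas the known guarantees for beta-quantization decay like $K^{-\lambda/2}$ with TV-min and $K^{-\lambda}$ with ESPRIT. We also remove the square root from the TV-min guarantee.
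\end{abstract}

\section{Introduction}

An analog-to-digital converter is built before its input is known. How well it can use redundant samples, however, depends on how many degrees of freedom the input has. Efficient quantizers are usually tuned to this number, so that they gain nothing on simpler inputs and lose their guarantees on more complicated ones.

We study this issue for spectral super-resolution \cite{CFG14}. Write $e(t):=e^{-2\pi it}$. An atomic measure
\[
\mu=\sum_{j=1}^S a_j\delta_{t_j},\qquad \|\mu\|_{TV}\le1,
\]
on $\T=\R/\mathbb Z$ is observed through
\[
\hat\mu(k)=\sum_{j=1}^S a_je(kt_j),\qquad k=0,\dots,M-1,
\]
and each measurement must be replaced by two symbols from an alphabet of size $K\ge2$. The points $t_j$ are at least $\Delta$ apart.

G\"unt\"urk and Li \cite{GL19} showed that memoryless scalar quantization (MSQ) cannot have worst-case error below order $1/(MK)$. They also adapted the $\beta$-quantizer of \cite{CG16} to this problem. For an integer $\lambda$ with $\lfloor M/\lambda\rfloor-1\ge4/\Delta$, they obtained error $O(\sqrt M\lambda^{3/2}K^{-\lambda/2})$ by total-variation minimization (TV-min). Their journal paper \cite{GL22} gives $O(M^{1/4}\lambda^{5/4}K^{-\lambda/2})$ for TV-min and $O(M^{3/2}\lambda^{1/2}K^{-\lambda})$ for ESPRIT, which is the best published rate we know. Their quantizer is tuned to $\Delta$ and $M$, and it stores about $4/\Delta$ analog values. Statistical treatments of coarsely quantized spectral estimation can be found in \cite{FC17,DLM25}.

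Another way to escape the MSQ bound is to let the thresholds move. Baraniuk et al.\ \cite{BFNPW17} did so for sparse vectors with Gaussian measurements and known sparsity, and obtained exponential decay without the sharp exponent. In our problem the measurements are prescribed, arrive in a fixed order, and depend nonlinearly on the unknowns.

The main result of this paper (Theorem~\ref{thm:main}) is that one rule for moving the thresholds, depending only on $K$, gives error at most
\begin{equation}\label{eq:intro}
K^{C_S\log_2(2M/\Delta)}\big(K^{-2M/(3S)}+\eta\big)
\end{equation}
simultaneously for all $S$, $\Delta$, $M$ and all noise levels $\eta\ge0$. The constant $C_S$ depends only on $S$, and no lower bound on the amplitudes is assumed. For fixed $K$ the first factor is polynomial in $M/\Delta$. Up to this factor, the noiseless bound cannot be improved even by an encoder which knows $S$ and sees $\mu$ itself. The exponent persists for $\Delta=e^{-o(M)}$, far below the Rayleigh length $1/M$. Since $S\le1/\Delta$ and $\lambda\le M\Delta/(4+\Delta)$, the noiseless error on the whole class considered in \cite{GL19} is at most $K^{-8\lambda/3}$ for all $K\geq 2$, once $M$ is large in terms of $\Delta$.

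For an encoder which stores all the analog samples, the exponent $2/(3S)$ would follow from a covering argument. What needs proof is that it can be reached by looking at each sample once, on its own, with no knowledge of the model. The result concerns accuracy only. The constant $C_S$ is large, and we make no claim that the thresholds are cheap to compute.

Several ideas are borrowed. Thresholds at quantiles go back to Horstein \cite{H63}. Playing against a mixture of betting strategies is the principle of defensive forecasting \cite{VTS05}. Volumes of projections and intrinsic volumes serve as potentials in contextual search \cite{LPV18,PS18}, and Lemma~\ref{lem:convex}(b) is a relative of the cone lemma of \cite{PS18}. Our contribution is a log-convex combination of such potentials which loses no constant factor per cut, survives subdivision of a curved model, and can be added over all models.

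Section~\ref{sec:review} recalls a stability estimate and the entropy bound. Section~\ref{sec:quan} defines the quantizer, and Section~\ref{sec:error} proves \eqref{eq:intro}. Section~\ref{sec:tv} returns to the algorithm of \cite{GL19} and shows that its error is in fact $O(\sqrt{M\lambda}\,K^{-\lambda})$.

\section{A review of stability and the entropy bound}
\label{sec:review}

For $0<\Delta\le1$, let $\calM(S,\Delta)$ be the set of complex measures with $\|\mu\|_{TV}\le1$ and at most $S$ atoms, any two of which are at wrap-around distance at least $\Delta$. As in \cite{GL22}, we measure errors by
\[
\|\rho\|_*:=\sup\Big\{\Big|\int\varphi\,d\rho\Big|:\ |\varphi|\le1,\ \mathrm{Lip}(\varphi)\le1\Big\},
\]
which accounts for both amplitudes and locations. Until Section~\ref{sec:tv}, constants in $O(\cdot)$ depend only on $S$. The first lemma is a quantitative form of Prony's uniqueness theorem.

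\begin{lemma}\label{lem:prony}
Let $\mu,\mu'\in\calM(S,\Delta)$, $\rho=\mu-\mu'$ and $k_0\ge0$. Then
\[
\|\rho\|_*\le O\big((k_0+1)\Delta^{1-2S}\big)\max_{k_0\le k<k_0+2S}|\hat\rho(k)|.
\]
\end{lemma}

\begin{proof}
Given a test function $\varphi$, put $\psi(t)=\varphi(t)e(-k_0t)$, whose Lipschitz constant is $O(k_0+1)$. Divide the union $X$ of the two supports into clusters: two points at distance less than $\Delta/2$ form a pair, and the other points are singletons. The pairs are disjoint, because two of any three points belong to the same support. Points $t,x$ of different clusters satisfy $|e(t)-e(x)|\ge2\Delta$.

For a cluster $\Gamma$, let $R(z)=\prod_{x\in X\setminus\Gamma}(z-e(x))$, of degree $h\le2S-|\Gamma|$. On $e(\Gamma)$ we have $|1/R|\le(2\Delta)^{-h}$. If $\Gamma$ is a pair, telescoping bounds the divided difference of $1/R$ by $h(2\Delta)^{-h-1}$. Multiply $R$ by the polynomial of degree less than $|\Gamma|$ which interpolates $\psi/R$ on the cluster, and sum over clusters. We get a polynomial $\sum_{k<2S}p_kz^k$ which equals $\psi(t)$ at $z=e(t)$ for all $t\in X$, with $\sum|p_k|=O((k_0+1)\Delta^{1-2S})$. Finally, $\int\varphi\,d\rho=\sum_kp_k\hat\rho(k_0+k)$.
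\end{proof}

The usual volume argument limits every quantizer. Suppose $\Delta<1/S$. Restrict $t_j$ to the arc of length $(1/S-\Delta)/2$ starting at $j/S$, and $a_j$ to the disc $|a-1/(2S)|\le1/(4S)$. The resulting measures belong to $\calM(S,\Delta)$. Test functions which are affine on one arc and vanish on the others show that their $\|\cdot\|_*$ distance is at least a constant times the distance of their parameters in $\R^{3S}$. An encoder divides this parameter set into at most $K^{2M}$ parts. Hence every encoder and decoder have worst-case error at least
\begin{equation}\label{eq:entropy}
c(S,\Delta)\,K^{-2M/(3S)}.
\end{equation}

\section{Proposed quantization method}
\label{sec:quan}

We fix unimodular numbers $\omega_0,\omega_1,\dots$ once and for all. Almost every sequence will do (Lemma~\ref{lem:phases}). The real components of the measurements are
\[
x_{2k}(\mu):=\Re\big(\omega_k\hat\mu(k)\big),\quad x_{2k+1}(\mu):=\Im\big(\omega_k\hat\mu(k)\big).
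\]
At step $l=0,1,\dots$, the quantizer divides $\R$ into $K$ closed intervals by $K-1$ thresholds, which may coincide. It outputs the index $q_l$ of an interval $J_l$ containing the current input. The thresholds depend only on $q_0,\dots,q_{l-1}$, so the decoder knows $J_l$.

\subsection{Choice of the thresholds}

A \emph{strategy} starts with capital $Z_0=1$. At step $l$, knowing $J_0,\dots,J_{l-1}$, it stakes a positive Borel measure $\nu_l$ on $\R$ of mass at most $Z_l$. Its capital becomes
\[
Z_{l+1}=Z_l-\nu_l(\R)+K\nu_l(\inter J_l).
\]
Our strategies will be labelled by distinct finite tuples $b=(b_1,\dots,b_h)$ of positive integers. They receive the weights $W_b:=\prod_j(4b_j^2)^{-1}$, whose sum is at most $\sum_{h\ge1}(\pi^2/24)^h<1$.

\emph{The thresholds at step $l$ are the $K$-quantiles of the total stake $\nu:=\sum_bW_b\nu_l^b$.} That is, they are
\begin{equation}\label{eq:quantile}
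\inf\{x:\nu((-\infty,x])\ge j\nu(\R)/K\},\quad 1\le j<K.
\end{equation}
If $\nu=0$, we set them all to zero.

\begin{lemma}\label{lem:capital}
For every input, every $b$ and every $l$, we have $Z_l^b\le1/W_b$.
\end{lemma}

\begin{proof}
By \eqref{eq:quantile}, $K\nu(\inter J_l)\le\nu(\R)$ whichever symbol is output. Thus $\sum_bW_bZ^b_l$ never increases, and its terms are nonnegative.
\end{proof}

It remains to design strategies which would become too rich if the symbols failed to locate the measure.

\subsection{Cutting convex sets}

For $I\subset\{1,\dots,d\}$, let $\pi_I:\R^d\to\R^I$ be the coordinate projection. For a nonempty compact convex set $P\subset\R^d$, put
\[
V_r(P):=\sum_{|I|=r}|\pi_IP|,
\]
where $|\pi_IP|$ is $r$-dimensional volume. Thus $V_0(P)=1$ and $V_{d+1}(P)=0$. We set $V_r(\emptyset)=0$ for all $r$. Each $V_r$ is monotone under inclusion.

\begin{lemma}\label{lem:convex}
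Let $1\le r\le d$ and $\xi>0$. For an affine function $g$, write $P_a:=P\cap\{|g-a|\le\xi\}$, with $P_{\pm\infty}=\emptyset$.

(a) There is a measure $\nu$ of mass $V_r(P)$ such that, for every closed interval $J$ with endpoints $a\le b$,
\begin{multline*}
V_r\big(P\cap\{\dist(g,J)\le\xi\}\big)\\
\le\nu(\inter J)+V_r(P_a)+V_r(P_b).
\end{multline*}

(b) There is an $r$-dimensional subspace $F_r(P)$, independent of $g$, with the following property. If $|\nabla g|\le\kappa$ and the projection of $\nabla g$ onto $F_r(P)$ has length at least $1/\kappa$, then for all $a$,
\[
V_r(P_a)\le C_d\,\kappa\Big(\sqrt{V_{r-1}(P)V_{r+1}(P)}+\xi V_{r-1}(P)\Big).
\]

(c) Let $\epsilon>0$, $\Lambda\ge1$ and $\Phi:=\sum_{j=0}^d\Lambda^{j^2}\epsilon^{-j}V_j$. Some translate of the grid of closed cubes $Q$ of side $\epsilon$ satisfies
\[
\sum_Q\Phi(P\cap Q)\le(1+2^d/\Lambda)\,\Phi(P).
\]
\end{lemma}

\begin{proof}
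(a) For $|I|=r$, push Lebesgue measure on $\pi_IP$ forward by the map which sends $x$ to the minimum of $g$ on the fibre of $P$ over $x$. Let $\nu$ be the sum of these measures. The values of $g$ on a fibre form an interval. If this interval comes within $\xi$ of $J$, then it either lies in $\inter J$ or comes within $\xi$ of an endpoint. This gives (a).

(b) Put
\[
U_r(P):=\max\{|v_1\wedge\dots\wedge v_r|:v_j\in P-P\},
\]
with $U_0=1$. A compact convex set $Y\subset\R^r$ satisfies $r^{-r}U_r(Y)\le|Y|\le U_r(Y)$. Indeed, $Y$ contains the Minkowski average of any $r$ of its segments. Also, by Cramer's rule, its coordinate widths in a maximizing basis are at most one. Applying this to each $\pi_IP$ shows that $U_r$ and $V_r$ agree up to factors depending on $d$. So it suffices to prove (b) for $U_r$, and we may assume $U_r(P)>0$.

Let $F_r(P)$ be spanned by a maximizing frame, with wedge product $\zeta$. Let $w=\max_Pg-\min_Pg$, and let $\iota$ denote contraction with $\nabla g$. Then $|\iota\zeta|\ge|\zeta|/\kappa$. Expanding $\iota\zeta$ into its $r$ terms gives
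\begin{equation}\label{eq:width}
U_r(P)\le r\kappa w\,U_{r-1}(P).
\end{equation}
Next let $\zeta'$ be a wedge of $r$ vectors from $P_a-P_a$, and choose $v\in P-P$ with $\nabla g\cdot v=w$. The identity $w\zeta'=\iota(v\wedge\zeta')+v\wedge\iota\zeta'$ gives
\[
w\,U_r(P_a)\le\kappa U_{r+1}(P)+2r\xi U_r(P).
\]
Eliminating $w$ by \eqref{eq:width}, we find
\[
U_r(P_a)\le r\kappa^2\frac{U_{r-1}(P)U_{r+1}(P)}{U_r(P)}+2r^2\kappa\xi U_{r-1}(P).
\]
We also have $U_r(P_a)\le U_r(P)$. The inequality $\min(u,x/u+y)\le\sqrt x+y$ now yields (b).

(c) Translate the grid uniformly at random. A nonempty compact convex set $Y\subset\R^h$ meets on average
\[
\epsilon^{-h}\big|Y+[0,\epsilon]^h\big|=\sum_{I\subset\{1,\dots,h\}}\epsilon^{-|I|}|\pi_IY|
\]
cubes. The identity follows by adding one edge of the cube at a time. Apply it to the fibres of $P$ over $\pi_IP$ and integrate, to obtain
\[
\mathbb E\sum_Q|\pi_I(P\cap Q)|=\sum_{I'\supset I}\epsilon^{|I|-|I'|}|\pi_{I'}P|.
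\]
Therefore
\[
\mathbb E\sum_Q\Phi(P\cap Q)=\sum_{I'}\epsilon^{-|I'|}|\pi_{I'}P|\sum_{I\subset I'}\Lambda^{|I|^2},
\]
and the inner sum is at most $(1+2^d/\Lambda)\Lambda^{|I'|^2}$.
\end{proof}

\subsection{The strategies}

There are two kinds of strategies. A \emph{tracker} confines the measure to a short list of small sets. A \emph{tester} prevents two distant members of such lists from both surviving.

A tracker has a label $(S,D,m_1,\dots,m_S)$, which represents a guess of the number of spikes, the inverse separation, and the amplitude scales $s_j:=K^{1-m_j}$. Put $d=3S$ and
\[
\Omega:=\prod_{j=1}^S\big(\{a\in\C:|a|\le s_j\}\times[0,s_j]\big)\subset\R^d.
\]
A point $\theta=(a_j,v_j)_j\in\Omega$ represents $\mu_\theta:=\sum_ja_j\delta_{v_j/s_j}$. For $n\ge1$, \emph{round} $n$ consists of the samples $d(n-1)\le k<dn$, so it has $2d$ steps. Let $A$ be a sufficiently large integer depending only on $S$, and set
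\begin{gather*}
\epsilon_n=K^{2-2n},\qquad \kappa_n=(KnD)^A,\qquad \Lambda_n=\kappa_n^3,\\
\xi_n=\epsilon_n\Lambda_n^{-2d},\qquad \Phi_n=\sum_{r=0}^d\Lambda_n^{r^2}\epsilon_n^{-r}V_r.
\end{gather*}
Call round $n$ \emph{regular} for a compact convex set $P\subset\Omega$ if there are affine functions $g_l$, one for each step of the round, such that:
\begin{itemize}
\item[(R1)] $|g_l(\theta)-x_l(\mu_\theta)|\le\xi_n/2$ on $P$, and $|\nabla g_l|\le\kappa_n$;
\item[(R2)] for every subspace $F$, at least $2\dim F$ of the $2d$ gradients have a projection onto $F$ of length at least $1/\kappa_n$.
\end{itemize}

At the start of round $n$ the tracker holds a finite list $\calP_n$ of nonempty compact convex sets, called patches. Each patch has a counter $c(P)$. Initially $\calP_1=\{\Omega\}$ and $c(\Omega)=0$. A patch $P\in\calP_n$ is updated as follows. If the round is regular for $P$, choose the $g_l$ at its start and put
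\[
P':=P\cap\bigcap_l\{\dist(g_l,J_l)\le\xi_n\}.
\]
Otherwise put $P':=P$ and increase the counter by one. Then subdivide $P'$ by Lemma~\ref{lem:convex}(c) with $\Phi=\Phi_{n+1}$. The nonempty pieces inherit the counter and enter $\calP_{n+1}$.

All choices are made by fixed rules, so the lists depend only on past symbols. Patches in $\calP_n$ have diameter $O(\epsilon_n)$. We order each list by increasing counter and mark one point in each patch.

\begin{lemma}\label{lem:tracker}
Let $\Psi_n:=\sum_{P\in\calP_n}K^{-2dc(P)}\Phi_n(P)$ and $B:=3Ad^2+2$. The tracker can bet so that its capital at the start of round $n$ is always at least $n^{-B}\Psi_n/\Psi_1$.
\end{lemma}

\begin{proof}
Write $\alpha_r=\Lambda_n^{r^2}\epsilon_n^{-r}$. Suppose first that round $n$ is regular for $P$. We show how to turn the capital $(1+1/n)\Phi_n(P)$ into at least
\begin{equation}\label{eq:target}
\sum_{r=0}^dK^{2r}\alpha_rV_r(P').
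\end{equation}
For each $1\le r\le d$, select $2r$ steps given by (R2) for the subspace $F_r(P)$. The weights satisfy
\[
\alpha_r=\Lambda_n^{-1}\sqrt{\alpha_{r-1}\alpha_{r+1}},\qquad \alpha_r\xi_n\le\Lambda_n^{-1}\alpha_{r-1}.
\]
By Lemma~\ref{lem:convex}(b), there is therefore a number $\sigma=O(\kappa_n^{-2})\Phi_n(P)$ such that $\alpha_rV_r(P_a)\le\sigma$ for every $a$, at every step selected for $r$. By monotonicity, this remains true with $P$ replaced by a compact convex subset.

Open an account containing $\alpha_rV_r(P)$ for each $0\le r\le d$, and keep $\Phi_n(P)/n$ in reserve. Let $\bar P$ denote the part of $P$ which has survived the steps of the round so far. We maintain that after $j$ of its selected steps, account $r$ contains at least $K^j\alpha_rV_r(\bar P)$. At its next selected step it stakes $K^j\alpha_r\nu$, where $\nu$ is given by Lemma~\ref{lem:convex}(a) for $\bar P$ (and $\nu=0$ if $\bar P$ is empty). The return falls short of the next required balance by at most $2K^{j+1}\sigma$, which we pay from the reserve. At other steps the account does not bet, and its required balance cannot increase. The total drawn from the reserve is
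\[
O(K^{2d}\kappa_n^{-2})\Phi_n(P)\le\Phi_n(P)/n
\]
if $A$ is large enough. This achieves \eqref{eq:target}.

If the round is not regular for $P$, we make no bet. Then \eqref{eq:target} is at most $K^{2d}\Phi_n(P)$, and the increased counter absorbs the factor $K^{2d}$.

In both cases, $\Phi_{n+1}(P')$ is at most $(1+1/n)^{3Ad^2}$ times \eqref{eq:target}. Subdivision costs a further factor $1+2^d/\Lambda_{n+1}\le1+1/n$. Divide the capital among the patches in proportion to their terms in $\Psi_n$, and scale the bets accordingly. A capital of $\gamma\Psi_n$ then becomes at least $\gamma(1+1/n)^{-B}\Psi_{n+1}$, and the lemma follows by induction.
\end{proof}

Trackers bet as in this lemma. Since $\Phi_n\ge1$ on patches, Lemma~\ref{lem:capital} shows that a tracker of weight $W$ satisfies, for every $c\geq 0$,
\begin{equation}\label{eq:list}
\#\{P\in\calP_n:c(P)\le c\}\le K^{2dc}n^B\Psi_1/W.
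\end{equation}

A tester has a label $(S,D,\mathbf m,\mathbf m',n,p,p',h)$, where $\mathbf m$ and $\mathbf m'$ are $S$-tuples. It waits until round $n$. It then takes the $p$-th patch of the tracker $(S,D,\mathbf m)$ and the $p'$-th patch of the tracker $(S,D,\mathbf m')$; if either is missing, it never bets. Let $\chi,\chi'$ be the measures represented by the two marked points. From then on, whenever
\[
|x_l(\chi)-x_l(\chi')|>2h\epsilon_n,
\]
it stakes its entire capital as a point mass at the midpoint of these two numbers. It makes no other bets.

The whole method is as follows.

\noindent{\bf System parameters and assumptions:}
\begin{itemize}
\item the number of levels $K\ge2$ and the fixed phases $\omega_k$;
\item the normalization $\|\mu\|_{TV}\le1$.
\end{itemize}

\noindent{\bf Encoding stage, step $l$:}
\begin{itemize}
\item find the stakes of all trackers and testers from $q_0,\dots,q_{l-1}$;
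\item compare the input with the thresholds \eqref{eq:quantile}, output $q_l$, and discard the input.
\end{itemize}

\noindent{\bf Decoding stage, after any number $M$ of samples:}
\begin{itemize}
\item recompute $J_0,\dots,J_{2M-1}$;
\item given $S,\Delta,\eta$, output any $\tilde\mu\in\calM(S,\Delta)$ which is \emph{$\eta$-consistent}, meaning that $\dist(x_l(\tilde\mu),J_l)\le\eta$ for all $l<2M$.
\end{itemize}
If sample noise and comparator error together never exceed $\eta$, then the true measure is $\eta$-consistent.

\section{Error analysis}
\label{sec:error}

We must show that few rounds fail to be regular near the true measure. This is the purpose of the phases. For $t\in\T^S$ and unimodular $u_1,\dots,u_S$, consider the real-linear functions
\[
Y_k(b,\tau):=\omega_k\sum_{j=1}^S(b_j+ku_j\tau_j)e(kt_j)
\]
on $\C^S\times\R^S$. Split round $n$ into consecutive blocks $R_1,R_2,R_3$ of $S$ samples. Let $G_n$ be the determinant of the $d$ real forms
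\[
\Re Y_k,\ \Im Y_k\ \ (k\in R_1),\qquad \Re Y_k\ \ (k\in R_2).
\]
Let $G_n'$ be the determinant of the other $d$ real forms of the round. Put $A_0=3S^2+3S$. We call the round \emph{degenerate} for $(t,u,D)$ if $\min(|G_n|,|G_n'|)<(nD)^{-A_0}$.

\begin{lemma}\label{lem:phases}
Independent uniform phases $\omega_k$ almost surely have the following property. For all $S,D,n$, all $1/D$-separated $t\in\T^S$ and all $u$, only $O(\log 2n)$ of the first $n$ rounds are degenerate. The implied constant depends only on $S$ and the sequence $\omega$.
\end{lemma}

\begin{proof}
Expand $G_n$ by writing $\Re Y_k=(Y_k+\overline{Y_k})/2$ for $k\in R_2$. The coefficient of $\prod_{k\in R_2}\omega_k$ has modulus
\begin{equation}\label{eq:coef}
\Gamma:=2^{-S}\prod_{j<j'}|e(t_j)-e(t_{j'})|^5\ge2^{-S}D^{-3S^2}.
\end{equation}
To see this, pass to the rows $Y_k,\overline{Y_k}$ for $k\in R_1$ and to the variables $b,\bar b,\tau$. The factors from these two changes cancel. The $2S$ consecutive rows $Y_k$, $k\in R_1\cup R_2$, involve only $(b,\tau)$, so the matrix is block triangular. These rows form a confluent Vandermonde matrix, which contributes the fourth power of the product of distances. The rows $\overline{Y_k}$, $k\in R_1$, in the variables $\bar b$ form an ordinary Vandermonde matrix, which contributes the first power. The same calculation applies to $G_n'$.

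For a uniform phase $\omega$, any $x,y\in\C$ and $\gamma>0$, we have $\mathbb P(|x\omega+y\bar\omega|<\gamma|x|)\le\gamma$. Applying this to one phase at a time gives
\begin{equation}\label{eq:smallball}
\mathbb P(|G_n|<\gamma^S\Gamma)\le S\gamma,
\end{equation}
and likewise for $G_n'$.

Fix $S$, $D$ and a power of two $N$. Put $X=ND$ and consider the rounds $N\le n<2N$. Their determinants are Lipschitz in $(t,u)$ with constant $O(N^{S+1})$. Let $H=S(A_0+S+1)+1$. The set of permitted $(t,u)$ then has a net of $O(X^{2H-2})$ of its own points, such that moving to the nearest net point changes each determinant by at most $X^{-A_0}$. By \eqref{eq:coef} and \eqref{eq:smallball}, at a given net point the event
\[
\min(|G_n|,|G_n'|)<2X^{-A_0}
\]
has probability $O(X^{-3})$. These events are independent for different $n$. Hence the probability that some $(t,u)$ has $H$ degenerate rounds in $[N,2N)$ is
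\[
O\big(X^{2H-2}(NX^{-3})^H\big)=O(X^{-2}).
\]
This is summable over $N$ and $D$. By the Borel--Cantelli lemma, almost surely each $S$ has only finitely many exceptional pairs $(N,D)$, and these affect only the constant.
\end{proof}

We use one such sequence $\omega$ for all $K$.

\begin{theorem}\label{thm:main}
For each $S\ge1$ there is a constant $C_S$ with the following property. Let $K\ge2$, and run the quantizer of Section~\ref{sec:quan} on any input. Let $M\ge1$, $0<\Delta\le1$ and $\eta\ge0$. If $\mu,\tilde\mu\in\calM(S,\Delta)$ are both $\eta$-consistent with the first $2M$ symbols, then
\[
\|\mu-\tilde\mu\|_*\le K^{C_S\log_2(2M/\Delta)}\big(K^{-2M/(3S)}+\eta\big).
\]
\end{theorem}

\begin{proof}
Put $L=\log_2(2M/\Delta)$, $D=\lceil2S/\Delta\rceil$ and $E=K^{-2M/d}+\eta$. Every fixed power of $KMD$ is $K^{O(L)}$. Let
\[
N:=\big\lfloor\tfrac12\log_K(1/E)-C_1L\big\rfloor,
\]
where $C_1$ is large in terms of $S$. No implied constant below depends on $C_1$. If $N<1$, the claim follows from $\|\mu-\tilde\mu\|_*\le2$. Otherwise $1\le N\le M/d-C_1L$. Since $\xi_N\ge K^{-2N-O(L)}$ and $E\le K^{-2N-2C_1L}$, we may also assume
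\begin{equation}\label{eq:noise}
\eta+SK^{-M}\le(S+1)E\le\xi_N/2.
\end{equation}

\emph{Step 1: a tracker follows $\mu$.} Raise each amplitude of modulus less than $K^{-M}$ to that modulus. If there are fewer than $S$ atoms, add atoms of size $K^{-M}$, each at distance at least $1/(2S)$ from those already present. The new measure has exactly $S$ atoms, is $1/D$-separated, and is within $SK^{-M}$ of $\mu$ in total variation. Denote its amplitudes and positions by $a_j,t_j$.

Choose $m_j\in\{1,\dots,M\}$ with $s_j/K\le|a_j|\le s_j$. The new measure is $\mu_\theta$ for a point $\theta$ in the domain of the tracker $(S,D,\mathbf m)$. By \eqref{eq:noise}, it is $\xi_N/2$-consistent. Since $\xi_n$ decreases with $n$, (R1) shows that $\theta$ is not removed before round $N$. So there are patches $P_n\in\calP_n$, $n\le N$, which contain $\theta$, each descending from the previous one.

\emph{Step 2: $c(P_N)=O(L)$.} In round $n<N$, try for $g_l$ the first-order Taylor polynomial of $\theta'\mapsto x_l(\mu_{\theta'})$ at $\theta$. The differential of $\omega_k\hat{\mu_{\theta'}}(k)$ at $\theta$ is $Y_k$ with $u_j=-ia_j/|a_j|$, after $\tau_j$ is multiplied by $2\pi|a_j|/s_j\in[2\pi/K,2\pi]$. In particular $|\nabla g_l|=O(n)$, which is at most $\kappa_n$ for large $A$.

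Suppose the round is not degenerate for $(t,u,D)$. Then the gradients split into two bases of $\R^d$, each with determinant of modulus at least $K^{-S}(nD)^{-A_0}$. For large $A$, Cramer's rule shows that each basis satisfies
\[
\max_l|\nabla g_l\cdot v|\ge|v|/\kappa_n\quad\text{for all }v\in\R^d.
\]
Given a subspace $F$, at least $\dim F$ members of each basis have a projection onto $F$ of length at least $1/\kappa_n$. Otherwise a unit vector of $F$ orthogonal to those members would violate the last inequality. Thus (R2) holds.

On $\Omega$, the term $a_je(kv_j/s_j)$ has second derivatives $O(n^2/s_j)$, and its variables change by $O(\min(s_j,\epsilon_n))$ on $P_n$. The Taylor remainder on $P_n$ is therefore at most
\[
O(n^2)\,\epsilon_n\sum_{j=1}^S\min(s_j/\epsilon_n,\ \epsilon_n/s_j).
\]
This is at most $\xi_n/2$ unless $|\log_K(s_j/\epsilon_n)|=O(L)$ for some $j$, which happens in only $O(L)$ rounds. Together with Lemma~\ref{lem:phases}, this proves $c(P_N)=O(L)$.

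For this tracker, both $\Psi_1$ and $1/W$ are $K^{O(L)}$. By \eqref{eq:list}, the position $p$ of $P_N$ in its list is at most $K^{O(L)}$. The same argument for $\tilde\mu$ gives a label $\mathbf m'$ and a position $p'\le K^{O(L)}$.

\emph{Step 3: the two patches are close.} Let $\chi,\chi'$ be the measures of their marked points. For $l<2M$, the function $x_l$ has gradient $O(M)$ on each tracker domain. Hence there is an integer $h=O(M)$ such that
\[
|x_l(\chi)-x_l(\mu)|+\eta\le h\epsilon_N\qquad(l<2M),
\]
and the same holds for $\chi'$ and $\tilde\mu$. In particular, $x_l(\chi)$ and $x_l(\chi')$ are both within $h\epsilon_N$ of $J_l$. Whenever they differ by more than $2h\epsilon_N$, their midpoint lies in $\inter J_l$.

So the tester $(S,D,\mathbf m,\mathbf m',N,p,p',h)$ multiplies its capital by $K$ every time it bets before step $2M$. Its weight is at least $K^{-O(L)}$, so by Lemma~\ref{lem:capital} it bets only $O(L)$ times. There are at least $C_1L$ rounds from $N$ to $\lfloor M/d\rfloor$. For large $C_1$, one of them contains no bet. Throughout that round,
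\[
|\hat\mu(k)-\hat{\tilde\mu}(k)|\le4\sqrt2\,h\epsilon_N.
\]
Lemma~\ref{lem:prony} gives $\|\mu-\tilde\mu\|_*=O(M^2\Delta^{1-2S})\epsilon_N$. Since $\epsilon_N\le K^{2C_1L+4}E$, the proof is complete.
\end{proof}

By \eqref{eq:entropy}, the exponent is optimal for every $S$ and every $\Delta<1/S$. Without noise, the decoder needs no model parameters either. Among the $0$-consistent measures of total variation at most one and separation at least $1/M$, let it select one with the fewest atoms. If $\mu$ has $S$ atoms and separation at least $1/M$, both measures lie in $\calM(S,1/M)$. The error is then at most
\[
K^{-2M/(3S)+C_S\log_2(2M^2)}.
\]

\section{TV-min revisited}
\label{sec:tv}

Theorem~\ref{thm:main} is informative only when $M$ is large in terms of $S$. We close with an independent improvement for the algorithm of \cite{GL19} itself, in which all constants are absolute.

Let $M=\lambda m$ with $m\ge257$ and $m-1\ge4/\Delta$, and let $\mu\in\calM(S,\Delta)$ have atoms at the points $t_j$. Put
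\[
\beta=\frac{K(\lambda+1)}{\lambda+2}\ge\frac43,\qquad w(t)=\sum_{k<\lambda}\beta^{-k}e(mkt).
\]
As shown in \cite{GL19}, we have $1/7\le|w|\le7$, and $\beta$-quantization supplies the first $m$ Fourier coefficients of $w\mu$ with $\ell^2$ error at most $\epsilon=O(\sqrt m\,\lambda K^{-\lambda})$. The decoder finds an atomic measure $\nu$ of least total variation within $\epsilon$ of these data, and outputs $\tilde\mu=\nu/w$.

Let $I_j$ be the arc of radius $0.3298/(m-1)$ about $t_j$, and let $I_0$ be the complement of these arcs. The errors considered in \cite{GL19,GL22} are
\begin{gather*}
\calE_1(\mu,\tilde\mu)=\max_j|\mu(I_j)-\tilde\mu(I_j)|,\\
\calE_2(\tilde\mu)=m^2\sum_j\int_{I_j}|t-t_j|^2\,d|\tilde\mu|,\quad
\calE_3(\tilde\mu)=|\tilde\mu|(I_0),
\end{gather*}
where $j\geq1$ and we have rescaled the second one. By \cite[Theorem 1.2]{FG13}, in the form \cite[Theorem 3.1]{GL22},
\begin{equation}\label{eq:FG}
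\calE_1(w\mu,\nu)+\calE_2(\nu)+\calE_3(\nu)=O(\epsilon).
\end{equation}

\begin{proposition}
Under these assumptions,
\[
\calE_1(\mu,\tilde\mu)+\calE_2(\tilde\mu)+\calE_3(\tilde\mu)=O\big(\sqrt{M\lambda}\,K^{-\lambda}\big).
\]
\end{proposition}

\begin{proof}
The bounds for $\calE_2$ and $\calE_3$ follow from \eqref{eq:FG} and $|w|\ge1/7$. For $\calE_1$ we estimate the signed first moment of $\nu$ on $I_j$.

Let $n$ be the largest odd integer not exceeding $3m/8$. Since the separation exceeds $4/m$, the large sieve inequality \cite[Section 2.3]{M15} gives
\[
\sum_{k<n}\Big|\sum_lc_le(kt_l)\Big|^2\ge\Big(n-1-\frac m4\Big)\|c\|_2^2\ge\frac m{10}\|c\|_2^2.
\]
By duality, there is a polynomial $R$ of degree less than $n$ with $R(e(t_l))=\delta_{jl}$ and coefficient $\ell^1$ norm at most $\sqrt{10n/m}<2$. With $k=\lfloor m/4\rfloor$, set
\[
f(t)=R(e(t))^2\,\frac{1-e(k(t-t_j))}{2\pi ik}.
\]
This is a combination of $e(lt)$, $0\le l<m$, with coefficient $\ell^1$ norm $O(1/m)$. Thus $|f|=O(1/m)$ and $|f''|=O(m)$. Moreover, $f(t_l)=0$ and $f'(t_l)=\delta_{jl}$. Since both $\nu$ and $w\mu$ fit the data,
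\[
\int f\,d\nu=\int f\,d(\nu-w\mu)=O(\epsilon/m).
\]
Expanding $f$ about each $t_l$ and using \eqref{eq:FG}, we obtain
\[
\int_{I_j}(t-t_j)\,d\nu=O(\epsilon/m).
\]
The first two derivatives of $1/w$ are $O(m)$ and $O(m^2)$, because $\beta\ge4/3$ and $|w|\geq 1/7$. Hence
\begin{align*}
\tilde\mu(I_j)&=\frac{\nu(I_j)}{w(t_j)}+(1/w)'(t_j)\int_{I_j}(t-t_j)\,d\nu+O(\calE_2(\nu))\\
&=\mu(I_j)+O(\epsilon).\qedhere
\end{align*}
\end{proof}

\end{document}
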